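# Level-Independent Rates for Learning Sparse Compositional Functions with Frobenius Norm-Constrained Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When complexity is measured by counting parameters, deep networks learn a composition of low-dimensional functions at the rate of its hardest constituent. When it is measured by the product of the Frobenius norms of the layers, which allows arbitrary width, the known rate exponents vanish as the number $L$ of compositional levels grows. We remove this dependence on $L$.

Let $\Gamma_0=\max_v d_v/(2\alpha_v^*)$, where $d_v$ is the in-degree and $\alpha_v^*$ the effective smoothness of a node of a directed acyclic graph (DAG). For every $\Gamma>\max\{1,4\Gamma_0\}$, a norm budget $K$ gives uniform error $K^{-1/(\Gamma-1)}$, and empirical risk minimization has excess risk $n^{-1/(1+\Gamma)}$. The bounds of Huang, Fiorito, Rosasco and Poggio have $\Gamma\ge 1+5L\Gamma_0$. Our approximation exponent is exact whenever the hardest node is univariate, so the constant $4$ cannot be lowered. We also prove that, under the Frobenius constraint, a composition can be polynomially harder than each of its constituents at every fixed network depth.

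## 1 Introduction

Many high-dimensional targets are built from functions of a few variables each. Deep networks can follow this structure and avoid the curse of dimensionality [1]. For Hölder constituents, networks with a suitably limited number of parameters attain the squared risk $n^{-1/(1+\Gamma_0)}$ up to logarithms [2, 3]. This is the minimax rate under standard conditions, and it involves only the hardest node.

Those results do not cover networks with many more parameters than samples. Huang, Fiorito, Rosasco and Poggio [4] therefore left the width free and constrained the product of the Frobenius norms. Evaluated on the worst path of the DAG, their Theorems 2 and 3 give error $K^{-1/(\Gamma-1)}$ and risk $n^{-1/(1+\Gamma)}$ with

$$\Gamma=1+\max_v\frac{2L+(D+L)d_v}{2\alpha_v^*}\ \ge\ 1+5L\,\Gamma_0, \tag{1}$$

where $D\ge 2L(1+\max_v\lceil\log_2d_v\rceil)$ is their network depth. The factor $L$ arises because norms multiply when networks are composed. This leaves two questions. Must the exponent grow with $L$? If not, is it the exponent of the hardest node?

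We answer both in the negative. Our contributions are as follows.

- We prove approximation and risk bounds with an explicit exponent that is at most $\max\{1,4\Gamma_0\}$ on every DAG. If all nodes have smoothness at least $a\ge2$, it is also at most $\max\{2,(1+a^{-2})\Gamma_0\}$.
- We prove lower bounds that determine the approximation exponent within a factor $4$ on every tree, and exactly on every DAG whose hardest node is univariate.
- We show that the hardest node alone does not determine the exponent. We also find the exact exponent of the table lookup problem behind our construction.

Section 2 reviews related work. Section 3 states the approximation results, Section 4 the statistical result, and Section 5 concludes. All proofs are in the appendices.

## 2 Related work

**Approximation under norm constraints.** Jiao, Wang and Yang [5] bounded the error for a single Hölder function under a product of row-sum norms. They also derived a lower bound from Rademacher complexity, which we adapt. In the notation above, Yang and Zhou [6] obtained $\Gamma=(d+3)/(2\alpha)$ with one hidden layer. Maiale [7] improved this with two hidden layers by letting the amplitude of a ridge vary and balancing its cost against that of the phase. Our lookup construction has a related balance, spread over many stages.

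**Compositions in wide networks.** Apart from [4], the closest work is by Jacot, Choi and Wen [8]. For Lipschitz Sobolev constituents and a penalty built from weight norms, their exponent is additive over levels. Written with local dimensions, it is

$$\Gamma_{\rm sum}=1+\sum_{\ell=1}^L\ \max_{v\text{ in level }\ell}\Big(\frac{d_v+3}{2\alpha_v}-1\Big)_+ . \tag{2}$$

They obtain a maximum in place of the sum with a different penalty, which involves the true Lipschitz constants of the subnetworks.

**Capacity and compression.** We use the Rademacher bound of [9] and the VC bound of [10]. The control of deep networks along lines in Lemma 2 is due to Nakhleh and Nowak [11]. Our compression argument combines Maurey's sampling method [12] with multilevel Monte Carlo [13]. Other randomized compressions of deep networks appear in [14, 15]. Taking a median over shifted grids follows [16].

## 3 Approximation analysis of Frobenius norm-constrained NNs

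### 3.1 Neural networks with Frobenius norm constraint

We use the network class of [4]. With $\sigma(x)=\max\{x,0\}$, a network of depth $D$ and its norm are

$$\phi(x)=A_D\,\sigma\big(A_{D-1}\sigma(\cdots\sigma(A_0x+b_0)\cdots)+b_{D-1}\big),\qquad 
\kappa=\|A_D\|_F\prod_{\ell<D}\sqrt{\|A_\ell\|_F^2+\|b_\ell\|_2^2+1}.$$

The class $\mathcal{NN}(W,D,K)$ consists of the networks of depth $D$ with width at most $W$ and $\kappa\le K$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

### 3.2 Sparse compositional functions

For $\alpha>0$ put $r=\lceil\alpha\rceil-1$. The unit ball of $C^\alpha([-1,1]^t)$ is defined by

$$\sum_{|\mathbf s|\le r}\|\partial^{\mathbf s}g\|_\infty+\max_{|\mathbf s|=r}\sup_{x\ne x'}\frac{|\partial^{\mathbf s}g(x)-\partial^{\mathbf s}g(x')|}{\|x-x'\|_\infty^{\alpha-r}}\le1 .$$

Let $\mathcal G$ be a DAG with levels $0,\dots,L$. Level $0$ holds the coordinates of $x\in[-1,1]^d$, level $L$ is a single output node, and every node has a path to the output. A node $v$ in level $\ell\ge1$ has $d_v\ge1$ parents in level $\ell-1$. It applies to them a function $g_v$ from the unit ball of $C^{\alpha_v}([-1,1]^{d_v})$. Let $\mathcal F_{\mathcal G}$ be the resulting class of functions. We call $\mathcal G$ a tree if every node except the output has exactly one outgoing edge.

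For non-input nodes, set

$$\alpha_v^*=\alpha_v\min_{\pi}\prod_{v'\in\pi\setminus\{v\}}\min\{\alpha_{v'},1\},\qquad 
\Gamma_0=\max_v\frac{d_v}{2\alpha_v^*},\qquad \gamma=\max_v\frac{2d_v+\alpha_v}{2\alpha_v^*},$$

where $\pi$ runs over the paths from $v$ to the output. The *norm exponent* $\Gamma^*$ is the infimum of all $\Gamma>1$ such that, for some fixed depth $D$ and all $K\ge1$,

$$\sup_{f\in\mathcal F_{\mathcal G}}\ \inf_{W}\ \inf_{\phi\in\mathcal{NN}(W,D,K)}\|f-\phi\|_\infty\lesssim K^{-1/(\Gamma-1)}.$$

### 3.3 Approximation rates for sparse compositional Hölder spaces

For $\lambda>0$ define

$$\nu_0=0,\quad \nu_1=1,\quad \nu_{s+1}=\lambda(\nu_s-\nu_{s-1}),\qquad 
M(\lambda)=\sup\{\nu_{S-1}+\nu_S:\ S\ge1,\ \nu_1,\dots,\nu_S\ge0\}.$$

For an integer $t\ge1$ and $c>0$ let

$$T_t(c)=c+\frac{t}{2M(2c/t)},$$

with $1/\infty=0$. Lemma 3 shows that

$$T_t(c)\le\max\{c,2t\},\qquad T_t(c)\le \frac t2+\frac{2c^2}{t+2c}=c+\frac{t^2}{2t+4c}, \tag{3}$$

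and that $T_t(c)=c$ if and only if $c\ge2t$.

Give each input node the exponent $\Gamma_v=1$. For any other node, let $\Gamma_v'$ be the largest exponent of a parent, and put

$$\Gamma_v=\max\Big\{\Gamma'_v,\ \frac{T_{d_v}(\max\{2,\Gamma'_v\})}{\alpha_v}\Big\}. \tag{4}$$

Let $\Gamma_{\mathcal G}$ be the value at the output node.

**Theorem 1 (Approximation).** For every $\Gamma>\Gamma_{\mathcal G}$ there are $D$ and $C$, depending only on $\Gamma$, $\mathcal G$ and $(\alpha_v)$, with the following property. For all $f\in\mathcal F_{\mathcal G}$, $K\ge1$ and $W\ge CK^{\gamma/(\Gamma-1)}$, some $\phi\in\mathcal{NN}(W,D,K)$ satisfies

$$\|f-\phi\|_\infty\le C\,K^{-1/(\Gamma-1)}.$$

**Corollary 1.**

1. For every DAG, $\Gamma_{\mathcal G}\le\max\{1,4\Gamma_0\}$.
2. If all $\alpha_v\ge a\ge2$, then $\Gamma_{\mathcal G}\le\max\{2,(1+a^{-2})\Gamma_0\}$.
3. If all $\alpha_v\ge1$, then $\Gamma_{\mathcal G}\le\Gamma_{\rm sum}$.

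**Network construction.** We do not compose one accurate network per node. A node instead reads the digits of its parents, each from an approximation just accurate enough for that digit. Leading digits are therefore cheap and late digits expensive.

The node then has to evaluate a table indexed by these digits. The cheap digits first retrieve a list of candidate values, encoded by their Walsh coefficients. Later layers shorten the list using increasingly expensive digits. A digit's cost is multiplied only by the norms of the layers after it enters, and these norms are small once the list is short. The sequence $\nu_s$ gives the logarithms of the best list lengths, up to scale.

**Comparison with prior work.** By Corollary 1, the exponent is strictly smaller than (1) for every DAG and every choice of smoothness. It is never larger than (2). At accuracy $\varepsilon$ the width is $O(\varepsilon^{-\gamma})$, as in the construction of [4]. The depth does not depend on $K$, but it may be larger than in [4], and it grows as $\Gamma\downarrow\Gamma_{\mathcal G}$.

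### 3.4 Lower bounds

**Theorem 2 (Single-node obstructions).** For every DAG, $\Gamma^*\ge\max_v2/\alpha_v^*$. For every tree, $\Gamma^*\ge\Gamma_0$.

Thus $\max\{1,\Gamma_0\}\le\Gamma^*\le\max\{1,4\Gamma_0\}$ on trees. On any DAG in which a node with $d_v=1$ attains $\Gamma_0$,

$$\Gamma^*=\max\{1,4\Gamma_0\}.$$

This covers arbitrarily deep graphs that combine rough univariate functions through sufficiently smooth multivariate ones.

The recursion (4) lets the exponent increase from one level to the next, even for Lipschitz nodes. Such an increase really occurs.

**Theorem 3 (Levels interact).** Let $\alpha,\beta\in(0,1]$. Consider the two-level class $f(x)=g(u_1(x_1),\dots,u_t(x_t))$ with $g\in C^\alpha$ and $u_i\in C^\beta$. Then

$$\frac1\alpha\,T_t\Big(\frac{3}{2\beta}\Big)\ \le\ \Gamma^*\ \le\ \frac1\alpha\,T_t\Big(\frac2\beta\Big).$$

**Remark 1 (Explicit example).** Take $\alpha=1$, $\beta=4/t$ and $t\ge6$. On its own, an inner node has exponent $t/2$, and the outer node has exponent at most $t/2+8/(t+4)$. Since $M(3/4)=7/4$ and $M(1)=2$, the composition has

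$$\tfrac{37}{56}\,t\le\Gamma^*\le\tfrac34\,t .$$

This is strictly larger than both single-node exponents.

Finally, $T_t$ is the exact exponent of the lookup problem. Let $\Sigma=\{0,\dots,m-1\}^{t\times J}$. Present $\xi\in\Sigma$ to a network as the vector $\iota(\xi)=(m^{-cj-1}\xi_{ij})_{i,j}$, so that reading column $j$ costs about $m^{cj}$. Let $K(m,J,D)$ be the infimum of the budgets at which depth-$D$ networks of unrestricted width realize every $F:\Sigma\to\{\pm1\}$ as $\phi\circ\iota$.

**Theorem 4 (Exact lookup exponent).** Fix $t\ge1$ and $c>0$.

1. For all $D\ge1$ and $J\ge3$, and all sufficiently large $m$, we have $K(m,J,D)\ge m^{(J-2)T_t(c)-D-1}$.
2. For every $T'>T_t(c)$ there is a depth $D$ such that, for every $J$ and every power of two $m\ge2$, we have $K(m,J,D)\le C_J\,m^{JT'+c+4}$.

In particular, a table costs no more than its most expensive digit, in the exponent, exactly when $c\ge2t$. This threshold is what keeps (4) bounded.

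## 4 Statistical analysis for sparse compositional functions

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\in[-1,1]^d$ and $|y_i|\le1$. Write $\mathcal R(f)=\mathbb E(f(x)-y)^2$ and $f_*(x)=\mathbb E[y\mid x]$. As in [4], let $\hat f$ minimize the empirical squared loss over $\mathcal{NN}(W,D,K)$ with outputs clipped to $[-1,1]$.

**Theorem 5 (Excess risk).** Suppose $f_*\in\mathcal F_{\mathcal G}$ and $\Gamma>\Gamma_{\mathcal G}$. Set $K=n^{(\Gamma-1)/(2\Gamma+2)}$, and take $D$ and any $W$ as in Theorem 1. With probability at least $1-\delta$,

$$\mathcal R(\hat f)-\mathcal R(f_*)\lesssim n^{-1/(1+\Gamma)}+\sqrt{\log(2/\delta)/n}.$$

The constant does not depend on $W$.

Up to an arbitrarily small loss in the exponent, the risk is therefore at most of order

$$n^{-1/2}+\max_v\, n^{-\frac{2\alpha_v^*}{2\alpha_v^*+4d_v}} .$$

**Remark 2 (Explicit rates).** The table lists the exponent $e$ in the rate $n^{-e}$ for trees with $L$ levels, ignoring arbitrarily small losses.

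| Nodes | Huang et al. [4] | Formula (2) | Theorem 5, any $L$ | Minimax benchmark [2] |
|---|---|---|---|---|
| $d_v=2,\ \alpha_v=1$ | $1/(6L+2)$ | $2/(3L+4)$ | $1/5$ | $1/2$ |
| $d_v=12,\ \alpha_v=3$ | $3/(67L+6)$ | $2/(3L+4)$ | $9/29$ | $1/3$ |

For the binary tree $L=\log_2d$, so the exponent of [4] vanishes as $d\to\infty$, while ours does not.

### 4.1 Discussion

Several questions remain open. Theorem 4 shows that our lookup step is optimal, but a network need not access a parent through its digits. It therefore does not prove that $\Gamma^*=\Gamma_{\mathcal G}$ on every tree. The risk bound is in general slower than the minimax rate, and our lower bounds concern approximation only. Finally, it is the exponents that are bounded uniformly in $L$. The depth and the constants depend on the graph.

## 5 Conclusion

Under a Frobenius product constraint, the norm exponent of a compositional class is at most $\max\{1,4\Gamma_0\}$, however many levels the class has. The constant $4$ is optimal, and the exponent can exceed that of every single node. The same bound gives learning rates for arbitrarily wide networks whose exponents do not vanish with the number of levels.

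## A Basic properties of Frobenius norm-constrained neural networks

In the appendices, implied constants may depend on fixed quantities such as $d,t,c,\alpha,J$ and the depths. They never depend on $m$, on the accuracy, or on the target.

A network is *normalized* if $\|A_\ell\|_F^2+\|b_\ell\|_2^2\le1$ for all $\ell<D$. Its *cost* is then $\|A_D\|_F$, and $\kappa$ is at most $2^{D/2}$ times the cost. All networks we construct are normalized.

**Lemma 1.** Let $z$ be a network of cost at most $K$ from $\mathbb R^d$ to $\mathbb R^k$.

- (a) For a matrix $B$, the map $Bz$ has cost at most $\|B\|_{\rm op}K$.
- (b) The function $z$ can be realized with one more layer at cost at most $2\sqrt d\,K$.
- (c) The concatenation of $p$ networks of depth $D$ and costs $K_i$ has cost at most $p^{D/2}(\sum_iK_i^2)^{1/2}$.
- (d) If $\phi$ has cost $K'$, then $\phi\circ z$ has cost at most $K'\max\{K,1\}$.
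- (e) Let $\varphi(y)=\sum_{i=1}^Rc_i\sigma(y-b_i)$ act coordinatewise, with $|c_i|\le\bar c$ and $|b_i|\le\bar b$. Then $A\varphi(z)$ has cost at most $\bar cR\|A\|_F(K+\bar b\sqrt k)$.

*Proof.* Part (a) follows from $\|BA_D\|_F\le\|B\|_{\rm op}\|A_D\|_F$.

Suppose a hidden layer has norm at most $\Lambda\ge1$. Divide that layer and all later biases by $\Lambda$, and multiply the output matrix by $\Lambda$. By homogeneity the function is unchanged. We apply this rescaling to the following networks.

For (b), prepend the layer $h=\sigma((x,-x)/\sqrt{2d})$ and replace $A_0$ by $\sqrt{2d}\,A_0(I,-I)$, whose norm is $2\sqrt d\|A_0\|_F$. For (c), run the networks in parallel, so that each hidden layer has norm at most $\sqrt p$. For (d), the layer joining the two networks has norm at most $\max\{K,1\}$.

For (e), the new last hidden layer has norm at most $\sqrt R(K+\bar b\sqrt k)$, and the output matrix $(c_1A,\dots,c_RA)$ has norm at most $\bar c\sqrt R\|A\|_F$. ∎

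A constant vector is a one-layer network whose cost is its Euclidean norm. By (a)–(c), a bounded number of networks of bounded depth can be concatenated or added at a cost $\lesssim$ the sum of their costs. We use this without comment.

We also use the product networks of [4, 5]. With $b_i=(2i-1)/(2k)$, the function $\frac2k\sum_{i\le k}[\sigma(y-b_i)+\sigma(-y-b_i)]$ is within $k^{-2}$ of $y^2$ on $[-1,1]$. Its cost is $O(1)$ by (e). Use $xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$, clip to $[-1,1]$, and iterate. This approximates a product of a fixed number of factors in $[-1,1]$ within $\varepsilon$, with bounded depth, bounded cost and width $O(\varepsilon^{-1/2})$.

**Unit neurons.** Write a scalar network with $\kappa>0$ as a bias-free network on $(x,1)$. Its matrices are $\left(\begin{smallmatrix}A_\ell&b_\ell\\0&1\end{smallmatrix}\right)$ and $(A_D,0)$, and the product of their Frobenius norms is $\kappa$. Scale each matrix to norm one and discard zero rows. Let $w_k$ be the norm of row $k$, and let $w_k\zeta_k$ be its pre-activation. We call the functions $\zeta_k$ the *unit neurons* of the network.

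In layer $0$ they are affine with gradient of norm at most $1$. In later layers,

$$\zeta_i=\sum_ka_{ik}w_k\,\sigma(\zeta_k),\qquad\sum_ka_{ik}^2\le1,\qquad\sum_kw_k^2=1, \tag{5}$$

where $k$ runs over the previous layer. Layer $D$ has one unit neuron $\zeta_{\rm out}$, and $\phi=\kappa\zeta_{\rm out}$. Since $\sum_k|a_{ik}|w_k\le1$, all unit neurons are $1$-Lipschitz.

**Lemma 2 (cf. [11]).** Along any line parallel to an axis, the derivatives of $\zeta_k$ and $\sigma(\zeta_k)$ have total variation at most $2$.

*Proof.* For a continuous piecewise linear $\psi:\mathbb R\to\mathbb R$, list its slopes in order and add a zero at each end. Let $V(\psi)$ be the variation of this sequence. Then $V$ is a seminorm, and $V\le2$ in layer $0$.

Passing to $\sigma(\psi)$ replaces the slopes on each component of $\{\psi<0\}$ by one zero. A bounded component contains both a negative and a positive slope. An unbounded component is adjacent to an added zero. Hence $V(\sigma(\psi))\le V(\psi)$, and the claim follows from (5) by induction. ∎

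**Lemma 3.** The bounds (3) hold, and $M(\lambda)=\infty$ if and only if $\lambda\ge4$. Moreover, let $A\ge0$, $u_0=0$ and $u_1,\dots,u_p\ge0$ satisfy

$$u_1+\dots+u_i\le A+\lambda u_{i-1}\qquad(1\le i\le p). \tag{6}$$

Then $u_{p-1}+u_p\le AM(\lambda)$, where $0\cdot\infty=0$.

*Proof.* Taking $S=2$ gives $M\ge1+\lambda$, which is the second bound in (3).

If $\lambda\ge4$, induction gives $\nu_{s+1}\ge2\nu_s$, so $M=\infty$. If $\lambda<4$, then $\nu_s=\lambda^{(s-1)/2}\sin(s\theta)/\sin\theta$ with $\cos\theta=\sqrt\lambda/2$. This takes a negative value, so $M<\infty$.

The first bound in (3) now reduces to $M\ge1/(4-\lambda)$ for $\lambda<4$. This is clear if $\lambda\le3$. For $3<\lambda<4$, put $e_s=\nu_{s+1}-2\nu_s$. Then

$$e_0=1,\qquad e_s=\tfrac\lambda2e_{s-1}-\tfrac{4-\lambda}2\nu_s .$$

So $e_s\ge1$ as long as $\nu_s\le1/(4-\lambda)$, and the sequence at least doubles until it exceeds that value.

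For the last claim we may assume $p\ge2$. Put $o_0=0$, $o_k=\nu_{k-1}+\nu_k$ and $q_k=o_k-o_{k-1}$. The recurrence gives

$$o_1=1,\qquad o_2=1+\lambda q_1,\qquad o_k=\lambda q_{k-1}\quad(k\ge3).$$

Let $S\le p$ be maximal with $q_1,\dots,q_S\ge0$. Then $S\ge2$. Since $q_k=\nu_k-\nu_{k-2}$ for $k\ge2$, we have $\nu_1,\dots,\nu_S\ge0$, so $o_S\le M$.

Move $\lambda u_{i-1}$ to the left in (6), multiply the inequality with $i=p+1-k$ by $q_k$, and sum over $k\le S$. The coefficient of $u_{p+1-k}$ is:

- $1$ for $k=1,2$;
- $0$ for $3\le k\le S$;
- $o_S-o_{S+1}>0$ for $k=S+1\le p$;
- $o_S$ for larger $k$.

Hence $u_{p-1}+u_p\le Ao_S$. ∎

## B Proofs of the approximation rates

### B.1 Digits and tables

Throughout this appendix $m=2^\mu\ge2$.

**Lemma 4 (One digit).** Fix $\tau\in(0,1/2)$. Let $h$ be a scalar network of cost at most $K$, where $K\ge m$. There are networks of costs $\lesssim mK$ and $\lesssim m^2K$ that output $\xi$ and the $\mu$ bits of $\xi$, respectively, whenever $h(x)\in\xi+[\tau,1-\tau]$ with $\xi\in\{0,\dots,m-1\}$. They use $O(m)$ additional neurons.

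*Proof.* Let $\varphi(y)=(\sigma(y+\tau)-\sigma(y-\tau))/(2\tau)$. Then $\varphi(h-i)=\mathbf 1\{\xi\ge i\}$. The vector $(h-i)_{1\le i<m}$ has cost $\lesssim\sqrt mK$. The digit and each of its bits are combinations of these indicators with coefficients in $\{-1,0,1\}$. Apply Lemma 1(e) with $\|A\|_F\le\sqrt m$ and $\|A\|_F\le\sqrt{\mu m}$, respectively. ∎

**Lemma 5 (Lookup with digits of unequal cost).** Fix $t,k\ge1$, $c>0$ and $T'>T_t(c)$. Let $E\ge1$, $\mathcal X\subset\mathbb R^d$ and $\xi:\mathcal X\to\{0,\dots,m-1\}^{t\times k}$. Suppose that for each $(i,j)$ a network of cost at most $Em^{cj}$ outputs the bits of $\xi_{ij}$ on $\mathcal X$.

Then for every table $F$ with values in $[-1,1]$, some network of cost $\lesssim Em^{kT'+c+1}$ equals $F\circ\xi$ on $\mathcal X$. It uses boundedly many copies of the given networks and $O(m^{tk}\log m)$ further neurons. The number of further layers depends only on $t,c,T'$.

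*Proof.* **Step 1: Blocks.** Put $\lambda=2c/t$. Choose $S$ with $\nu_1,\dots,\nu_S\ge0$ such that $M'=\nu_{S-1}+\nu_S$ satisfies $c+t/(2M')\le T'$. The recurrence gives $\nu_0\le\dots\le\nu_{S-1}$ and

$$\nu_1+\dots+\nu_s=1+\lambda\nu_{s-1}. \tag{7}$$

List the $N=tk\mu$ bits of $\xi$ as a string $\omega$, starting with column $k$ and ending with column $1$. Set $N_s=\lceil N\nu_s/M'\rceil$ for $0\le s<S$, and $N_S=N$. Let $\omega^s$ be the block, possibly empty, in positions $N_{s-1}+1,\dots,N_s$. Its bits lie in columns $j\le k+1-N_{s-1}/(t\mu)$. Hence $\omega^s$ is available at cost $\lesssim C_s$, where

$$C_s=Em^c\,2^{\lambda(N-N_{s-1})/2}\ge1 .$$

**Step 2: Flat tables.** For $G:\{0,1\}^N\to[-1,1]$ and $l\in\{0,1\}^{N_s}$, define the partial Walsh coefficient

$$Z_s(l)=2^{-N_s}\sum_{\omega^1,\dots,\omega^s}G(\omega)(-1)^{l\cdot(\omega^1,\dots,\omega^s)} .$$

It is a function of $\omega^{s+1},\dots,\omega^S$. We have $Z_0=G$, and $Z_S$ is a constant vector with $\|Z_S\|_2\le1$ by Parseval's identity. Also,

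$$Z_{s-1}(l)=\sum_{l'}(-1)^{l'\cdot\omega^s}Z_s(l,l'). \tag{8}$$

Call $G$ *flat* if $|Z_s(l)|\le B2^{-N_s/2}$ for all $s\ge1$, all $l$ and all arguments, where $B=\sqrt{2\log(8S2^N)}$.

Let $\varsigma$ be a table of independent random signs. For $G=\varsigma$ or $G=\varsigma F$, Hoeffding's inequality shows that each of these conditions fails with probability at most $2e^{-B^2/2}$. There are $2S2^N$ conditions in total. So for some $\varsigma$ both tables are flat.

**Step 3: Evaluating a flat table.** The triangle wave

$$\varphi(y)=2\sigma(y+1)-\sigma(y+2)+2\sum_{i=1}^N(-1)^i\sigma(y-2i+1)$$

satisfies $\varphi(y+2i)=(-1)^iy$ for $|y|\le1$ and integers $0\le i\le N$. We construct networks for the vectors $Z_{S-1},\dots,Z_0$ in turn, and write $K_s$ for their costs. Put $e_S=N-N_{S-1}$, and $e_s=N_s$ for $s<S$.

By (8), $Z_{S-1}=A\varphi(z)$. Here $z=(1+2l'\cdot\omega^S)_{l'}$ has $2^{e_S}$ entries, and $A$ is the constant vector $Z_S$ arranged as a matrix. The cost of $z$ is $\lesssim\sqrt N2^{e_S/2}C_S$, and $\|A\|_F\le1$. Lemma 1(e) gives

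$$K_{S-1}\lesssim N^3\,2^{e_S/2}C_S .$$

For $s<S$, flatness lets us rewrite (8) as

$$Z_{s-1}(l)=B2^{-N_s/2}\sum_{l'}\varphi\big(B^{-1}2^{N_s/2}Z_s(l,l')+2\,l'\cdot\omega^s\big).$$

By Lemma 1(a), the vector of the $2^{N_s}$ arguments of $\varphi$ has cost $\lesssim\sqrt N2^{N_s/2}(K_s+C_s)$. The outer matrix has $2^{N_s}$ nonzero entries, each equal to $B2^{-N_s/2}$. Its Frobenius norm is thus $B\lesssim\sqrt N$. Lemma 1(e) gives

$$K_{s-1}\lesssim N^3\,2^{e_s/2}(K_s+C_s).$$

Iterating, $K_0\lesssim N^{3S}\max_sC_s2^{(e_1+\dots+e_s)/2}$. Every $e_i$ is at most $N\nu_i/M'+1$, so (7) yields

$$\lambda(N-N_{s-1})+e_1+\dots+e_s\le N(\lambda+1/M')+S .$$

Since $2^N=m^{tk}$ and $N^{3S}\lesssim m$, we obtain $K_0\lesssim Em^{kT'+c+1}$.

Finally, $F=\varphi(\varsigma F+1-\varsigma)$, where only the terms of $\varphi$ with $i\le1$ are needed. This combines the two flat tables at a constant factor in cost. ∎

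### B.2 One node

Say that a family of functions $[-1,1]^d\to[-1,1]$ has *type* $(\Gamma,\gamma)$ if the following holds for every $\eta>0$. At some fixed depth, every member is approximated within every $\delta\in(0,1]$ by a network of cost $\lesssim\delta^{1-\Gamma-\eta}$ and width $\lesssim\delta^{-\gamma}$.

**Proposition 1.** Let $u_1,\dots,u_t$ range over a family of type $(\Gamma',\gamma')$, with $\Gamma'\ge1$ and $\gamma'\ge0$. Let $g$ range over the unit ball of $C^\alpha([-1,1]^t)$, and put $c=\max\{2,\Gamma'\}$. Then the functions $g(u_1,\dots,u_t)$ have type

$$\Big(\max\Big\{\Gamma',\frac{T_t(c)}\alpha\Big\},\ \max\Big\{\frac{\gamma'}{\min\{\alpha,1\}},\frac t\alpha+\frac12\Big\}\Big).$$

*Proof.* Fix an integer $J$, a number $T'>T_t(c)$ and $\eta>0$. Given $\varepsilon\in(0,1]$, let $m\ge2$ be the least power of two with $m^{-J\alpha}\le\varepsilon$. We will approximate the $u_i$ only to accuracies $\delta\gtrsim\varepsilon^{1/\min\{\alpha,1\}}$. These approximations have cost $\lesssim E\delta^{1-\Gamma'}$, where $E=\varepsilon^{-\eta/\min\{\alpha,1\}}$.

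**Step 1: Shifts.** Let $P=2tJ+1$ and $\tau=1/(4P)$. For $p\in\{0,\dots,P-1\}$ put

$$z_i=\frac{u_i(x)+1}4+\frac p{2P}\in[0,1).$$

Call $p$ *good* at $x$ if $\operatorname{dist}(m^jz_i,\mathbb Z)\ge2\tau$ for all $i\le t$ and $1\le j\le J$.

The integer $m^j/2$ is coprime to $P$. As $p$ varies, the values $m^jz_i$ are therefore spaced $1/P$ apart modulo $1$. Each pair $(i,j)$ rules out at most one $p$, so more than half of the shifts are good at every $x$.

The median of $P$ numbers is a fixed ReLU network. It thus suffices to construct, for each $p$, a network with error $O(\varepsilon)$ on the set $\mathcal X$ where $p$ is good. Fix $p$ and work on $\mathcal X$.

**Step 2: Digits.** We treat each coordinate separately and drop the index $i$. Let $n_j=\lfloor m^jz\rfloor$, so that $\xi_j=n_j-mn_{j-1}$ is the $j$th digit of $z$. Take networks $z^{(j)}$ with $|z^{(j)}-z|\le\tau m^{-j}$ and cost $\lesssim Em^{j(c-1)}$.

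On $\mathcal X$, the quantity $h_j=m^jz^{(j)}-mn_{j-1}$ lies in $\xi_j+[\tau,1-\tau]$. It satisfies

$$h_1=mz^{(1)},\qquad h_{j+1}=m(h_j-\xi_j)+m^{j+1}\big(z^{(j+1)}-z^{(j)}\big).$$

If $h_j$ has cost $\lesssim Em^{cj}$, then by Lemma 4 the cost of $h_{j+1}$ is $\lesssim Em^{cj+2}+Em^{c(j+1)}$. As $c\ge2$, induction shows that every $h_j$ has cost $\lesssim Em^{cj}$. The bits of $\xi_j$ then have cost $\lesssim Em^{cj+2}$.

**Step 3: Telescoping Taylor polynomials.** Regard $g$ as a function $\tilde g$ of the vector $z$, defined on a cube of side $1/2$. Consider the cells $Q=m^{-k}(\mathbf n+[0,1)^t)$ that meet this cube. In each, fix a point $z_Q$ of the cube, and let $\mathcal T_Q$ be the Taylor polynomial of $\tilde g$ of degree $r=\lceil\alpha\rceil-1$ at $z_Q$.

Let $Q_k$ be the cell of level $k$ containing $z$, with index $\mathbf n_k$. Put $\Delta_1=\mathcal T_{Q_1}$ and $\Delta_k=\mathcal T_{Q_k}-\mathcal T_{Q_{k-1}}$ for $k\ge2$. By Taylor's theorem,

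$$|\partial^{\mathbf s}\Delta_k(z_{Q_k})|\lesssim m^{-(k-1)(\alpha-|\mathbf s|)}\qquad(|\mathbf s|\le r).$$

So the coefficients of $\Delta_k(z')$ in the variable $m^k(z'-z_{Q_k})$ are $\lesssim m^{-(k-1)\alpha}$. This variable differs from $m^kz'-\mathbf n_k$ by a bounded vector. Hence

$$\Delta_k(z')=Cm^{-(k-1)\alpha}\sum_{|\mathbf s|\le r}F_{k,\mathbf s}\,(m^kz'-\mathbf n_k)^{\mathbf s}, \tag{9}$$

where each $F_{k,\mathbf s}\in[-1,1]$ is a table indexed by the first $k$ digits of the $t$ coordinates. We set it to zero on cells that miss the cube. Lemma 5 computes it at cost $\lesssim Em^{kT'+c+3}$.

If $\alpha\le1$, only $\mathbf s=0$ occurs. We then output $\sum_{k\le J}\Delta_k=\mathcal T_{Q_J}$, which is within $O(m^{-J\alpha})$ of $\tilde g(z)$.

If $\alpha>1$, take a network $z^*$ with $\|z^*-z\|_\infty\le\tau m^{-J\alpha}$. Coordinatewise on $\mathcal X$,

$$m^kz^*-n_k=h_k-\xi_k+m^k(z^*-z^{(k)})\in[0,1].$$

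This has cost $\lesssim E(m^{ck+1}+m^k\varepsilon^{1-\Gamma'})$. Evaluate (9) at $z'=z^*$ using product networks of accuracy $\varepsilon$, and sum over $k\le J$. The result is within $O(\varepsilon)$ of $\mathcal T_{Q_J}(z^*)$. Since $\mathcal T_{Q_J}$ has bounded gradient on $[0,1]^t$, it is also within $O(\varepsilon)$ of $\tilde g(z)$.

**Step 4: Cost and size.** The number of operations and the depth do not depend on $\varepsilon$. Multiplying the costs above by the factor $m^{-(k-1)\alpha}$ in (9) gives, in both cases, total cost

$$\lesssim E\,m^{\alpha+c+3}\big(m^{J(T'-\alpha)}+\varepsilon^{1-\Gamma'}\big)\ \lesssim\ \varepsilon^{-\frac{\eta}{\min\{\alpha,1\}}-\frac{\alpha+c+3}{J\alpha}}\ \varepsilon^{1-\max\{T'/\alpha,\,\Gamma'\}}.$$

Now take $\eta$ small, $J$ large and $T'$ close to $T_t(c)$. The width is

$$\lesssim\varepsilon^{-\gamma'/\min\{\alpha,1\}}+m^{tJ}\log m+\varepsilon^{-1/2},$$

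and $m^{tJ}\log m\lesssim\varepsilon^{-t/\alpha-1/2}$. ∎

### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The input coordinates have type $(1,0)$. Applying Proposition 1 level by level shows that $\mathcal F_{\mathcal G}$ has type $(\Gamma_{\mathcal G},\gamma)$. So accuracy $\varepsilon$ is reached at a fixed depth, with $\kappa\le C'\varepsilon^{1-\Gamma}$ and width $\lesssim\varepsilon^{-\gamma}$. If $K\ge C'$, choose $\varepsilon=(K/C')^{-1/(\Gamma-1)}$. Otherwise use the zero network. ∎

*Proof of Corollary 1.* Write $t=d_v$ and $c=\max\{2,\Gamma_v'\}$.

(1) By (3), $\Gamma_v\le\max\{\Gamma'_v/\min\{\alpha_v,1\},\ 2d_v/\alpha_v\}$. When $\Gamma_v'=1$, the right side equals $\max\{1,2d_v/\alpha_v\}$. Start at the output and follow parents of largest exponent until a node with $\Gamma_v'=1$ is reached. If its exponent exceeds $1$, the exponent is at most $2d_v/\alpha_v$. Otherwise the node is the output itself. Unrolling along this path gives $\Gamma_{\mathcal G}\le\max\{1,\max_v2d_v/\alpha_v^*\}$.

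(2) Let $G$ be the claimed bound, and assume inductively that $c\le G$. Put $x=1/\alpha_v\le1/2$ and $\lambda=x(1+x^2)$. Then $t/2\le G/\lambda$. The second bound in (3) increases in both $t$ and $c$, so

$$T_t(c)\le G\Big(1+\frac1{\lambda(1+\lambda)}\Big).$$

This is at most $G/x$, because

$$\lambda(1+\lambda)(1-x)/x=1+x^3\big((1-x)^2-x^3\big)\ge1 .$$

Hence $\Gamma_v\le G$.

(3) If $t=1$, then $T_t(c)=c\le1+\Gamma'_v$. If $t\ge2$, then (3) gives $T_t(c)\le t/2+c^2/(1+c)\le t/2+\max\{4/3,\Gamma'_v\}$. In both cases $T_t(c)\le(t+3)/2+(\Gamma'_v-1)$. Since $\alpha_v\ge1$, it follows that $\Gamma_v\le\Gamma'_v+\big(\frac{t+3}{2\alpha_v}-1\big)_+$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 2

By [9, Theorem 3.1], applied to the bias-free form of the network, the empirical Rademacher complexity on any $n$ points of $[-1,1]^d$ satisfies

$$\widehat{\mathfrak R}_n(\mathcal{NN}(W,D,K))\le\sqrt{d+1}\,\big(\sqrt{2(D+1)\log2}+1\big)\,K/\sqrt n. \tag{10}$$

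Fix a node $v$ and a path to the output that attains $\alpha_v^*$. Choose $t$ vertex-disjoint paths from inputs to parents of $v$. This is always possible with $t=1$, and in a tree it is possible with $t=d_v$. Choose the constituents as follows, where $y$ denotes the value of the predecessor on the path.

- Nodes on the incoming paths compute $y/4$.
- A node $v'$ after $v$ on the outgoing path computes $|y|^{\alpha_{v'}}/2$ if $\alpha_{v'}\le1$, and $y/2$ otherwise.
- The node $v$ computes a sum of disjoint smooth bumps in the $t$ chosen parents. The bumps have height $\asymp N^{-\alpha_v}$ and are centred on an arbitrary subset of a grid of $N^t$ attainable points with spacing $\asymp1/N$.
- All other non-input nodes are zero.

With a small enough constant in the height, all constituents lie in their unit balls. So $\mathcal F_{\mathcal G}$ realizes every pattern of the values $0$ and $h\asymp N^{-\alpha_v^*}$ on a grid of $N^t$ inputs with spacing $\asymp1/N$. Suppose that budget $K$ achieves error $h/4$.

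Take $t=1$ and the alternating pattern. The derivative of the approximating network then has total variation $\gtrsim hN^2$. Lemma 2 gives $K\gtrsim hN^2\asymp h^{1-2/\alpha_v^*}$.

In a tree, take $t=d_v$. Given Rademacher signs, place the value $h$ at the positive signs. This shows that the Rademacher complexity on the grid is at least $h/4$. By (10), $K\gtrsim hN^{d_v/2}\asymp h^{1-d_v/(2\alpha_v^*)}$.

Letting $N\to\infty$ proves both claims. ∎

### C.2 A compression lemma

Let $\Sigma=\{0,\dots,m-1\}^{t\times J}$, and give $\mathbb R^\Sigma$ the root mean square norm. Let $\vartheta$ be uniform on a finite set, and suppose each $\vartheta$ determines a map $x_\vartheta:\Sigma\to[-1,1]^d$.

**Lemma 6.** Fix $t,d,D\ge1$, $J\ge3$ and $c,C_0>0$. Suppose that for $1\le j<J$ there are subspaces $V_{\vartheta,j}\subset\mathbb R^\Sigma$ of dimension at most $C_0m^{tj}$ such that every unit neuron $\zeta$ of every network satisfies

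$$\mathbb E_\vartheta\operatorname{dist}\big(\sigma(\zeta)\circ x_\vartheta,\ V_{\vartheta,j}\big)^2\le C_0\,m^{-2cj}. \tag{11}$$

Suppose also that for each $F:\Sigma\to\{\pm1\}$, some network $\phi$ of depth $D$ with $\kappa\le K$ satisfies $F(\xi)\phi(x_\vartheta(\xi))\ge1$ for all $\vartheta$ and $\xi$. If $m$ is large enough in terms of the fixed quantities, then

$$K>m^{(J-2)T_t(c)-D-1}.$$

*Proof.* We compress each network into a fixed architecture with far fewer than $|\Sigma|=m^{tJ}$ weights. Put

$$\lambda=\frac{2c}t,\qquad A=\frac{t(J-2)}{2M(\lambda)},\qquad\theta=c(J-2)+A=(J-2)T_t(c).$$

**Step 1: The architecture.** Call a sequence $\mathbf u=(u_1,\dots,u_p)$ of nonnegative integers *admissible* if $0\le p\le D$ and (6) holds, with $u_0=0$. By Lemma 3, for $p\ge1$,

$$2u_{p-1}+2u_p\le t(J-2). \tag{12}$$

In particular, the number of admissible sequences does not depend on $m$. Define

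$$j(\mathbf u)=J-1-\lceil2u_p/t\rceil\in\{1,\dots,J-1\},\qquad\delta_{\mathbf u}=m^{-\theta+u_1+\dots+u_p}.$$

For each $\vartheta$, form an architecture $\mathcal A_\vartheta$. Its inputs are $x_\vartheta(\xi)$ and the values at $\xi$ of fixed bases of the spaces $V_{\vartheta,j}$. It has one group of $m^{2u_p}$ units for each admissible $\mathbf u$.

- If $p<D$, these units read the basis of $V_{\vartheta,j(\mathbf u)}$ and all units in the groups $(\mathbf u,u)$.
- If $p=D$, they read $x_\vartheta(\xi)$.

The unit of the empty sequence is the linear output, and all other units are ReLUs. By (12) and the choice of $j(\mathbf u)$, the architecture has $O(m^{t(J-1)})$ parameters.

**Step 2: Sampling.** Fix a network and write it in the form (5). Identify its unit neurons with vectors in $\mathbb R^\Sigma$ through $x_\vartheta$. In each layer draw an i.i.d. sequence of indices $k_1,k_2,\dots$ with probabilities $w_k^2$. These sequences are independent of each other and of $\vartheta$. Write $|\!|\!|\cdot|\!|\!|$ for the root mean square over $\xi$, $\vartheta$ and all samples.

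For each neuron $i$ in layer $\ell$ and each admissible $\mathbf u$ of length $p=D-\ell$, we construct $\hat\zeta_i^{\mathbf u}$ with

$$|\!|\!|\zeta_i-\hat\zeta_i^{\mathbf u}|\!|\!|\lesssim m^\ell\delta_{\mathbf u}. \tag{13}$$

It depends only on $\vartheta$ and on the samples of layers below $\ell$. For $\ell=0$, take $\hat\zeta_i^{\mathbf u}=\zeta_i$.

Let $\ell\ge1$, and let $\Pi$ be the orthogonal projection onto $V_{\vartheta,j(\mathbf u)}$. Let $u^*$ be the largest $u$ for which $(\mathbf u,u)$ is admissible, or $-1$ if there is none. Then $u_1+\dots+u_p+u^*+1>A+\lambda u_p$. Since $j(\mathbf u)\ge J-2-2u_p/t$, this gives

$$m^{-cj(\mathbf u)}\le\delta_{\mathbf u}m^{u^*+1}. \tag{14}$$

For $k$ in layer $\ell-1$, put

$$\psi_k=\sigma(\zeta_k),\qquad\psi_k^{(u)}=\sigma\big(\hat\zeta_k^{(\mathbf u,u)}\big)\ \ (0\le u\le u^*),\qquad\psi_k^{(u^*+1)}=\Pi\psi_k .$$

The induction hypothesis, (11) and (14) give, uniformly in $k$,

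$$|\!|\!|\psi_k-\psi_k^{(u)}|\!|\!|\lesssim m^{\ell-1}\delta_{\mathbf u}m^u\qquad(0\le u\le u^*+1). \tag{15}$$

Using the samples of layer $\ell-1$, define

$$\hat\zeta_i^{\mathbf u}=\Pi\zeta_i+\sum_{u=0}^{u^*}m^{-2u}\sum_{e=1}^{m^{2u}}\frac{a_{ik_e}}{w_{k_e}}\big(\psi_{k_e}^{(u)}-\psi_{k_e}^{(u+1)}\big).$$

Condition on $\vartheta$ and on the samples of the layers below $\ell-1$. By (5), the conditional mean telescopes to $\sum_ka_{ik}w_k\psi_k^{(0)}$. By (15) and $\sum_k|a_{ik}|w_k\le1$, this mean is within $O(m^{\ell-1}\delta_{\mathbf u})$ of $\zeta_i$ in $|\!|\!|\cdot|\!|\!|$. The expected conditional variance of the $u$th average is at most

$$m^{-2u}\sum_ka_{ik}^2\,|\!|\!|\psi_k^{(u)}-\psi_k^{(u+1)}|\!|\!|^2\lesssim m^{2\ell}\delta_{\mathbf u}^2 .$$

There are boundedly many $u$, so the triangle inequality proves (13).

The vector $\hat\zeta_i^{\mathbf u}$ is an element of $V_{\vartheta,j(\mathbf u)}$ plus a linear combination of the vectors $\sigma(\hat\zeta_{k_e}^{(\mathbf u,u)})$ with $e\le m^{2u}$ and $u\le u^*$. The same samples serve every $i$. This is possible because the weights $w_k$ in (5) do not depend on $i$, and it is where the Frobenius constraint is essential.

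Assign the first $m^{2u_p}$ sampled neurons of layer $D-p$ to each nonempty group $\mathbf u$. Then $\mathcal A_\vartheta$ computes every realization of $\hat\zeta_{\rm out}$.

**Step 3: Counting.** Suppose that $K\le m^{\theta-D-1}$. The network for $F$ then has $F\zeta_{\rm out}\ge m^{D+1-\theta}$ everywhere. By (13) and Chebyshev's inequality, $\hat\zeta_{\rm out}(\xi)$ fails to have the sign $F(\xi)$ with probability $O(m^{-2})$. This is at most $1/20$ for large $m$.

By Markov's inequality, for at least half of the $\vartheta$, some choice of weights in $\mathcal A_\vartheta$ has the sign of $F$ on at least $90\%$ of $\Sigma$. Hence a single $\vartheta$ has this property for at least half of all tables $F$.

A ReLU architecture with $U$ parameters and a bounded number of layers, with skip connections allowed, has VC dimension $O(U\log U)$ [10]. By Sauer's lemma, $\mathcal A_\vartheta$ therefore produces

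$$\exp\big(O(m^{t(J-1)}\log^2m)\big)=2^{o(|\Sigma|)}$$

sign patterns. Each pattern agrees on $90\%$ of $\Sigma$ with at most $2^{0.47|\Sigma|}$ tables. For large $m$ these cannot cover $2^{|\Sigma|-1}$ tables, which is a contradiction. ∎

### C.3 Proof of Theorem 3

By Lemma 3, $T_1(2)=2$. The recursion (4) thus gives the inner nodes the exponent $2/\beta$, and the upper bound follows from Theorem 1.

For the lower bound, fix $J\ge3$ and put $c=3/(2\beta)$. Let $b$ be a multiple of $m$ with $m^{1/\beta}\le b\le2m^{1/\beta}$. Let $\vartheta$ be uniform on $\{0,\dots,b/m-1\}^{t\times J}$, and set

$$x_\vartheta(\xi)_i=\sum_{j=1}^J(m\vartheta_{ij}+\xi_{ij})(2b)^{-j}.$$

**The targets.** On the possible values of one coordinate, define $u_0(x_\vartheta(\xi)_i)=\sum_j\xi_{ij}m^{-j}$. Suppose two such values first differ in digit $j$. Then they are at least $(2b)^{-j}/2$ apart, while $u_0$ changes by at most $m^{1-j}$. So $u_0$ has $\beta$-Hölder constant $O(m)$.

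By McShane's extension theorem and truncation, $c_0u_0/m$ extends to a function $u$ in the unit ball of $C^\beta$, for a constant $c_0>0$. The vectors $(u(x_\vartheta(\xi)_i))_{i\le t}$ depend only on $\xi$, and they form a grid with spacing $c_0m^{-J-1}$.

Apply the extension theorem again to the outer function. For some $\varepsilon\asymp m^{-(J+1)\alpha}$ and every sign table $F$, we obtain an $f$ in the class with $f(x_\vartheta(\xi))=2\varepsilon F(\xi)$ for all $\vartheta$ and $\xi$.

**Verification of (11).** Fix $j$. Truncating $x_i=x_\vartheta(\xi)_i$ after $j$ digits gives the left endpoint of an interval $I_i$ of length $(2b)^{-j}$ that contains $x_i$. Let $P_i$ denote linear interpolation in coordinate $i$ between the endpoints of $I_i$.

Let $V_{\vartheta,j}$ consist of the functions of $\xi$ that are multi-affine in $x_\vartheta(\xi)$ once the first $j$ columns of $\xi$ are fixed. Its dimension is at most $2^tm^{tj}$. For $\psi=\sigma(\zeta)$, it contains the interpolant $P_1\cdots P_t\psi$. The interpolation error is

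$$R=\sum_{i=1}^tP_1\cdots P_{i-1}(\mathrm{Id}-P_i)\psi .$$

Since $\psi$ is $1$-Lipschitz, $|R|\le\sqrt t\,b^{-j}$.

Now let $\vartheta$ and $\xi$ both be uniform. The coordinates $x_i$ are then independent, and $I_i$ is uniform over $b^j$ intervals with disjoint interiors. On a fixed line in direction $i$, the error $|(\mathrm{Id}-P_i)\psi|$ is at most $b^{-j}$ times the variation of $\psi'$ in the interior of $I_i$. By Lemma 2, its mean over $x_i$ is at most $2b^{-2j}$.

The operator $P_1\cdots P_{i-1}$ forms a convex combination of such errors, with weights and lines that do not depend on $x_i$. Thus $\mathbb E|R|\le2tb^{-2j}$, and

$$\mathbb ER^2\le2t^{3/2}b^{-3j}\le2t^{3/2}m^{-2cj}.$$

This is (11).

**Conclusion.** Suppose the exponent $\Gamma$ is achieved at depth $D$. Then each target is approximated within $\varepsilon$ by a network $\phi$ with $\kappa\lesssim\varepsilon^{1-\Gamma}$. Lemma 6, applied to the networks $\phi/\varepsilon$, gives

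$$\varepsilon^{-\Gamma}\gtrsim m^{(J-2)T_t(c)-D-1}.$$

Letting $m\to\infty$ yields $(J+1)\alpha\Gamma\ge(J-2)T_t(c)-D-1$. Letting $J\to\infty$ yields $\alpha\Gamma\ge T_t(c)$. ∎

### C.4 Proof of Theorem 4

For part 1, use Lemma 6 with a single $\vartheta$ and $x_\vartheta=\iota$. Let $V_j$ be the space of functions of the first $j$ columns of $\xi$. If $\xi$ and $\xi'$ agree in those columns, then $\|\iota(\xi)-\iota(\xi')\|_2\le\sqrt{tJ}\,m^{-cj}$. Unit neurons are $1$-Lipschitz, so (11) holds.

For part 2, apply Lemma 4 with $\tau=1/4$ to $h=m^{cj+1}\iota(\xi)_{ij}+1/2$. This gives the bits of $\xi_{ij}$ at cost $\lesssim m^{cj+3}$ and at a depth independent of $J$. Now apply Lemma 5 with $k=J$ and $E\asymp m^3$. ∎

## D Proof of the statistical bound

*Proof of Theorem 5.* Let $\mathcal H$ be the clipped class, and let $\widehat{\mathcal R}$ be the empirical risk. Since $|f_*|\le1$, clipping does not increase the distance to $f_*$. Theorem 1 and the identity $\mathcal R(f)-\mathcal R(f_*)=\mathbb E(f-f_*)^2$ give

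$$\mathcal R(\hat f)-\mathcal R(f_*)\le2\sup_{f\in\mathcal H}\big|\mathcal R(f)-\widehat{\mathcal R}(f)\big|+C^2K^{-2/(\Gamma-1)}.$$

The loss takes values in $[0,4]$ and is $4$-Lipschitz in the unclipped output. Symmetrization, contraction and McDiarmid's inequality [17, Theorem 3.3], together with (10), show that with probability at least $1-\delta$,

$$\sup_{f\in\mathcal H}\big|\mathcal R(f)-\widehat{\mathcal R}(f)\big|\lesssim \frac K{\sqrt n}+\sqrt{\frac{\log(2/\delta)}n}.$$

For $K=n^{(\Gamma-1)/(2\Gamma+2)}$, both $K/\sqrt n$ and $K^{-2/(\Gamma-1)}$ equal $n^{-1/(1+\Gamma)}$. ∎
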